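\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{exa}[thm]{Example}
\theoremstyle{remark}\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\def\R{\mathbb R}\def\E{\mathbb E}\def\P{\mathbb P}\def\BB{\mathbb B}
\def\C{\mathscr C}\def\F{\mathscr F}\def\G{\mathscr G}\def\L{\mathscr L}\def\EE{\mathscr E}
\def\d{\mathrm d}\def\e{\mathrm e}\def\Id{\mathrm{Id}}\def\tr{\mathrm{tr}}
\def\si{\sigma}\def\vv{\varepsilon}\def\bb{\beta}\def\kk{\kappa}\def\8{\infty}
\def\<{\langle}\def\>{\rangle}\def\XX{\mathbf X_n}
\renewcommand{\bar}{\overline}\renewcommand{\hat}{\widehat}\renewcommand{\tilde}{\widetilde}

\title{\bf Likelihood and efficiency for path-dependent volatility via discrete-time observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

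\begin{document}
\maketitle

\begin{abstract}
We estimate a parameter in the noise coefficient of an elliptic path-dependent SDE, possibly of McKean-Vlasov type, from $n$ observations on a fixed time interval. The dependence on the path is only assumed to be Lipschitz for the uniform norm. There are three results. (i) We find the asymptotic form of the likelihood ratio of the data. (ii) An estimator that interpolates the data by Brownian bridges always has the optimal rate $\sqrt n$, whereas linear interpolation can lose a factor $\sqrt{\log n}$. (iii) The efficiency bound known for Markov diffusions can be attained if and only if no single sampling interval has a non-vanishing influence, and our estimator then attains it. This gives local asymptotic mixed normality for all coefficients that are continuously differentiable in the path. For a volatility driven by a moving maximum, local asymptotic mixed normality fails.
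\end{abstract}

\section{Introduction and main results}
Fix $r>0$ and equip $\C:=C([-r,0];\R^d)$ with the uniform norm $\|\cdot\|_\8$. The segment at time $t$ of a path $x\in C([-r,1];\R^d)$ is $x_t:=x(t+\cdot)\in\C$. We write $A^*$ for the transpose of a matrix and $\L_Y$ for the law of a random variable. The parameter set $\Theta\subset\R^p$ is bounded, open and convex.

Models in which the volatility is a functional of the past trajectory are widely used; see, e.g., \cite{HR,GL}. When such a model is sampled at discrete times, its coefficients cannot be evaluated on the data. Ren and Wu \cite{RW} proposed to evaluate them on the polygon through the observations. They obtained consistency and a limit law for a drift estimator in a small-noise path-dependent McKean-Vlasov SDE. Nemoto and Shimizu \cite{NS} treated drift and noise parameters together, for small noise and for a memory given by an integral against a delay measure.

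For a parameter in the noise coefficient, interpolation is a delicate matter. The statistical precision is $n^{-1/2}$, while the polygon misses the path by $\sqrt{\log n/n}$. For Markov diffusions the theory is complete. The model is locally asymptotically mixed normal (LAMN) by Dohnal \cite{Do} and Gobet \cite{Go}, and the Gaussian contrast of \cite{GJ} is efficient. LAMN is also known for integrated and hypoelliptic diffusions \cite{GG,FO}. These results rest on a finite-dimensional Markov structure and smooth coefficients. We know of no corresponding result for general functionals of the path.

This paper determines when the Markov theory survives path dependence. Consider
\begin{equation}\label{eq1}
\d X(t)=b(X_t,\L_{X_t},\theta)\d t+\si(X_t,\L_{X_t},\theta)\d B(t),\quad t\in[0,1],\qquad X_0=\xi,
\end{equation}
where $B$ is a $d$-dimensional Brownian motion and $\xi\in\C$ is known and Lipschitz. We suppose that \eqref{eq1} is well posed for every $\theta\in\bar\Theta$. Inserting the law of the solution gives coefficients $b_\theta(t,\zeta)$ and $\si_\theta(t,\zeta)$, $\zeta\in\C$, on which we impose the following conditions.
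\begin{enumerate}
\item[({\bf A1})] $b_\theta(t,\zeta)$ is jointly continuous and bounded on bounded sets, and $\<\zeta(0),b_\theta(t,\zeta)\>\le L(1+\|\zeta\|_\8^2)$.
\item[({\bf A2})] $\si_\theta^{-1}$ and $\nabla_\theta^j\si_\theta$, $0\le j\le3$, are bounded and jointly continuous. For $j=0,1$,
$$\|\nabla_\theta^j\si_\theta(t,\zeta)-\nabla_\theta^j\si_\theta(s,\zeta')\|\le L\Big(\|\zeta-\zeta'\|_\8+\sqrt{|t-s|\log(\e/|t-s|)}\Big).$$
\end{enumerate}
If $\si$ depends on the law, the derivatives in $\theta$ are total derivatives, and their existence is part of ({\bf A2}). Put $a_\theta:=\si_\theta\si_\theta^*$. For a path $x$ we write $\si_\theta(t,x)$ for $\si_\theta(t,x_t)$, and likewise for other coefficients.

The data are $\XX:=(X(t_i))_{i\le n}$ with $t_i:=i/n$, and they generate the $\si$-field $\G_n$. We call $[t_{i-1},t_i]$ the $i$-th \emph{cell} and set $\Delta_iX:=X(t_i)-X(t_{i-1})$. The path $\bar X$ equals $\xi$ on $[-r,0]$ and interpolates the data linearly on $[0,1]$. The symbols $\P$ and $\E$ refer to the true value $\theta_0\in\Theta$. For $h\in\R^p$ let $\theta_n:=\theta_0+h/\sqrt n$, and let $L_n(h)$ be the likelihood ratio of $\XX$ between $\theta_n$ and $\theta_0$.

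Define the weights $w_i^j(\theta):=-\frac12\partial_{\theta_j}(a_\theta^{-1})(t_{i-1},\bar X)$. For a matrix $A$ put $\<w_i(\theta),A\>:=(\tr(w_i^j(\theta)A))_{j\le p}\in\R^p$. The information matrix of the Markov theory is
$$I_{jk}:=\frac12\int_0^1\tr\big(a_{\theta_0}^{-1}\,\partial_{\theta_j}a_{\theta_0}\,a_{\theta_0}^{-1}\,\partial_{\theta_k}a_{\theta_0}\big)(t,X)\,\d t .$$
Let $I_n(\theta)$ be the corresponding Riemann sum at the parameter $\theta$ and the points $(t_{i-1},\bar X)$. Whenever we omit the argument $\theta$, we mean $\theta=\theta_0$. Clearly $I_n\to I$. With $\si_i:=\si_{\theta_0}(t_{i-1},X)$, set
$$S_n:=\frac1{\sqrt n}\sum_{i=1}^n\big\<w_i,\si_i(n\Delta_iB\,\Delta_iB^*-\Id)\si_i^*\big\>,\qquad \EE_n(h):=\exp\Big(h^*S_n-\frac12h^*I_nh\Big).$$
The vector $S_n$ is not observed. Our first result expresses the likelihood in terms of it.

\begin{thm}\label{th1}
Assume $({\bf A1})$ and $({\bf A2})$. Then, for every $h\in\R^p$,
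$$\sup_{|f|\le1}\big|\E_{\theta_n}f(\XX)-\E[f(\XX)\EE_n(h)]\big|\to0 .$$
In particular, $L_n(h)-\E[\EE_n(h)|\G_n]\to0$ in $L^1(\P)$.
\end{thm}

For estimation we add an identifiability condition.
\begin{enumerate}
\item[({\bf A3})] Almost surely, $I$ is invertible and $a_\theta(\cdot,X)\not\equiv a_{\theta_0}(\cdot,X)$ for all $\theta\in\bar\Theta\setminus\{\theta_0\}$.
\end{enumerate}
Linear interpolation leads to a minimizer $\tilde\theta_n$ over $\bar\Theta$ of the contrast
$$\Psi_n(\theta):=\sum_{i=1}^n\big\{n\,\Delta_iX^*a_\theta^{-1}(t_{i-1},\bar X)\Delta_iX+\log\det a_\theta(t_{i-1},\bar X)\big\}.$$
We correct it as follows. Let $\bb=(\bb_1,\dots,\bb_n)$ be independent standard $d$-dimensional Brownian bridges on $[0,1]$, independent of $X$. Write $\E_\bb$ for integration over the bridges only. Let $\hat X^\theta=\hat X^\theta(\bb)$ equal $\xi$ on $[-r,0]$, and put
$$\hat X^\theta(t):=\bar X(t)+n^{-1/2}\si_\theta(t_{i-1},\bar X)\,\bb_i(nt-i+1),\qquad t\in[t_{i-1},t_i].$$
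Define
\begin{gather*}
F_n(x,\theta):=\sum_{i=1}^n\int_{t_{i-1}}^{t_i}\<w_i(\theta),a_\theta(t,x)\>\d t,\\
U_n(\theta):=\sum_{i=1}^n\<w_i(\theta),\Delta_iX\Delta_iX^*\>-\E_\bb F_n(\hat X^\theta,\theta),\qquad
\hat\theta_n:=\tilde\theta_n+I_n(\tilde\theta_n)^{-1}U_n(\tilde\theta_n),
\end{gather*}
with $\hat\theta_n:=\tilde\theta_n$ if the matrix is singular. The effect of the unobserved part of the path is measured by
$$Z_n:=\sqrt n\,\big\{F_n(X)-\E_\bb F_n(\hat X)\big\}.$$
The Lipschitz condition by itself only gives $Z_n=O_\P(\sqrt{\log n})$. In what follows, $N$ is a standard normal vector in $\R^p$ independent of $I$.

\begin{thm}\label{th2}
Assume $({\bf A1})$--$({\bf A3})$.
\begin{enumerate}
\item[$(1)$] $\sqrt n(\hat\theta_n-\theta_0)=I^{-1}(S_n+Z_n)+o_\P(1)$.
\item[$(2)$] The sequence $(S_n,Z_n,I)$ is tight. Each of its limit points has the form $(I^{1/2}N,Z,I)$ with $N$ independent of $(Z,I)$.
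\item[$(3)$] For each $\eta>0$ there is an integer $m$, independent of $n$, with the following property. There are a $\G_n$-measurable set of at most $m$ cells, and a function $Z_n'$ of the data and of the path on these cells, such that $\limsup_n\P(|Z_n-Z_n'|>\eta)\le\eta$.
\end{enumerate}
\end{thm}

By Theorems \ref{th1} and \ref{th2}(2), the data asymptotically form a subexperiment of an LAMN experiment with information $I$. Hence the rate $\sqrt n$ is optimal, and by the convolution theorem \cite{Je} no regular estimator has a better limit than $I^{-1/2}N$. We say that an estimator $\vartheta_n$ \emph{attains the Markov bound} if, for every $h$,
$$\big(\sqrt n(\vartheta_n-\theta_n),I_n\big)\to(I^{-1/2}N,I)\quad\mbox{in law under }\P_{\theta_n}.$$
Let $\hat X^{[i]}$ be $\hat X$ with $\bb_i$ replaced by an independent copy. The \emph{influence} of the $i$-th cell is
$$\iota_{n,i}:=\sqrt n\;\E_\bb|F_n(\hat X)-F_n(\hat X^{[i]})| .$$

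\begin{thm}\label{th3}
Under $({\bf A1})$--$({\bf A3})$ the following are equivalent.
\begin{enumerate}
\item[{\rm(a)}] LAMN holds with information $I$: there are $\G_n$-measurable $T_n$ with $(T_n,I)\to(I^{1/2}N,I)$ in law and $\log L_n(h)=h^*T_n-\frac12h^*Ih+o_\P(1)$ for every $h$.
\item[{\rm(b)}] Some estimator attains the Markov bound.
\item[{\rm(c)}] $\hat\theta_n$ attains the Markov bound.
\item[{\rm(d)}] $Z_n\to0$ in probability.
\item[{\rm(e)}] $\max_{i\le n}\iota_{n,i}\to0$ in probability.
\end{enumerate}
\end{thm}

\begin{cor}\label{cor}
Assume $({\bf A1})$--$({\bf A3})$. If $\si_{\theta_0}(t,\zeta)$ has a Fr\'echet derivative in $\zeta$ that is norm continuous in $(t,\zeta)$, then {\rm(a)--(e)} hold.
\end{cor}

The corollary covers smooth functions of point delays and of distributed delays, in any dimension. The proofs have three main ingredients.
\begin{itemize}
\item[(i)] Transition laws are compared in Hellinger distance by freezing the path shortly before the observation time. This replaces Malliavin calculus. The freezing device was used in \cite{FP} to prove the existence of densities.
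\item[(ii)] The path is coupled with a bridge interpolation of the data, in such a way that the data and the bridges together form a regular experiment. Augmentation by rescaled bridges appears in Bayesian computation \cite{RS}. The passage of local asymptotic normality to a subexperiment is studied in \cite{LY}.
\item[(iii)] A function of the bridges that is Lipschitz for the uniform norm essentially depends on boundedly many of them. This is a Gaussian version of theorems of Friedgut \cite{Fr} and Austin \cite{Au}.
\end{itemize}

Two examples show what can happen without differentiability. In both, $d=p=1$ and $\xi=0$.

\begin{exa}\label{ex1}
Let $b$ satisfy $({\bf A1})$ and let $\si_\theta(t,\zeta)=G(\zeta(0),\max\zeta,\theta)$. Suppose that $G\in C_b^3$, $\inf G>0$, $\partial_2G>0$ and $\partial_\theta G>0$. One such coefficient is $\theta(2+\arctan(\max\zeta-\zeta(0)))$ with $\Theta=(1,2)$. Then, along no subsequence, are there random variables $A_n,J_n$ with
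$$\log L_n(h)=hA_n-\tfrac12h^2J_n+o_\P(1)\quad\mbox{for all }h .$$
Thus LAMN fails for every choice of the information, and no estimator attains the Markov bound.
\end{exa}

The cause is that the sampled maximum misses the true one by an amount of order $n^{-1/2}$, as is known for Brownian motion \cite{AGP,IP}. This error then stays in the volatility for a time of order one.

\begin{exa}\label{ex2}
Let $b=0$ and $\Theta=(1,2)$. There are a Lipschitz function $\phi:\C\to[0,1]$ and $c>0$ such that, for $\si_\theta=\theta\sqrt{1+\phi}$,
$$\liminf_{n\to\8}\P\big(\theta_0-\tilde\theta_n\ge c\sqrt{\log n/n}\big)\ge1/2 .$$
\end{exa}

When (a)--(e) fail, $\hat\theta_n$ still has the optimal rate, but we do not claim that its limit law is optimal. Remark \ref{rem} gives an explicit asymptotic likelihood in one such case.

Sections \ref{sec2}, \ref{sec3} and \ref{sec4} contain the proofs of the three theorems, and Section \ref{sec5} treats the examples. The letter $c$ denotes positive constants that may depend on $h$ but not on $n$, and $n$ is always large.

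\section{Proof of Theorem \ref{th1}}\label{sec2}
In the lemmas of this section we take $b=0$. Put
$$\vv:=n^{-1/30},\qquad\kk:=n^{-0.49}.$$
A path $x$ is \emph{regular up to $s$} if $|x(u)-x(v)|\le\kk$ for all $u,v\le s$ with $|u-v|\le1/n$. A quantity is \emph{negligible} if it is $O(n^{-q})$ for every $q$, uniformly in the cell and in the regular past. We write $x^s:=x(\cdot\wedge s)$. The density of $N(0,C)$ is $\varphi_C$, with $\varphi:=\varphi_{\Id}$, and $\BB$ is the law of the standard bridge.

Let $H^2(\mu,\nu):=\int(\sqrt{\d\mu}-\sqrt{\d\nu})^2$. Then $H$ is a complete metric and $H^2$ is jointly convex. If the eigenvalues of $C$ and $C'$ are comparable to $v$, then
\begin{equation}\label{gauss}
H^2\big(N(m,C),N(m',C')\big)\le c\big(|m-m'|^2/v+\|C-C'\|^2/v^2\big).
\end{equation}

\begin{lem}\label{le1}
Let $X$ solve $\d X=\si_\theta(u,X)\d B$ after time $s$, with $X=x$ on $[-r,s]$. Then, for $t>s$,
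$$H\Big(\L_{X(t)},N\Big(x(s),\int_s^ta_\theta(u,x^s)\d u\Big)\Big)\le c\sqrt{t-s}.$$
\end{lem}
\begin{proof}
Let $s_j:=t-2^{-j}(t-s)$ and $Y_j:=X(s_j)+\int_{s_j}^t\si_\theta(u,X^{s_j})\d B(u)$. Then $Y_0$ has the stated Gaussian law and $Y_j\to X(t)$ in probability. Put $D_j:=\sup_{[s_j,s_{j+1}]}|X-X(s_j)|$.

Given $\F_{s_{j+1}}$, both $Y_j$ and $Y_{j+1}$ are Gaussian, with covariances comparable to $(t-s_j)\Id$. The covariances differ by at most $c(t-s_j)D_j$. The means differ by $\int_{s_j}^{s_{j+1}}(\si_\theta(u,X)-\si_\theta(u,X^{s_j}))\d B(u)$, whose second moment is at most $c(t-s_j)\E D_j^2$. By \eqref{gauss} and convexity,
$$H^2(\L_{Y_j},\L_{Y_{j+1}})\le c\,\E D_j^2\le c\,2^{-j}(t-s).$$
Summing the square roots over $j$ gives the assertion.
\end{proof}

We now look at one cell. Let $s:=t_{i-1}$, let $X$ be as in Lemma \ref{le1}, and denote the law of $\Delta_iX$ by $K_{i,\theta}(x)$. For $\tau\in[n^{-1/10},1)$ put $s':=t_i-\tau/n$ and $\varsigma:=\si_\theta(s,x)$. For $u\in[0,1]$ define
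\begin{gather*}
W(u):=\sqrt n\,(B(s+u/n)-B(s)),\qquad Y(u):=\sqrt n\,\varsigma^{-1}(X(s+u/n)-X(s)),\\
\Sigma:=n\,\varsigma^{-1}\int_{s'}^{t_i}a_\theta(v,X^{s'})\d v\,(\varsigma^{-1})^* .
\end{gather*}
Let $p_1$ be the conditional law of $Y(1)$ given $\F_{s'}$, and set
$$p_2(z):=\varphi_\Sigma(z-Y(1-\tau)),\qquad p_3(z):=\varphi_{\tau\Id}(z-W(1-\tau)).$$
All three are functions of $W|_{[0,1-\tau]}$. Lemma \ref{le1} gives
\begin{equation}\label{p12}
H^2(p_1,p_2)\le c\,\tau/n .
\end{equation}

Suppose that $x$ is regular up to $s$. By ({\bf A2}), the matrices $\varsigma^{-1}\si_\theta(v,X)-\Id$ and $\varsigma^{-1}\si_\theta(v,X^{s'})-\Id$ are $O(\kk)$ in every $L^q$, for $v$ in the cell. By the Burkholder-Davis-Gundy and Markov inequalities, outside an event of negligible probability,
\begin{equation}\label{YW}
\|Y-W\|_\8+\|\Sigma/\tau-\Id\|\le n^{-0.48}.
\end{equation}
When \eqref{YW} holds, we have
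\begin{equation}\label{p23}
|p_2-p_3|+|\nabla p_2-\nabla p_3|\le n^{-1/3}p_3+\varrho,
\end{equation}
where $\varrho\ge0$ has negligible supremum and integral. Indeed, for $|z-W(1-\tau)|\le\sqrt\tau\log n$ the left side is at most $cn^{-0.48}\tau^{-1}(\log n)^3p_3$. Elsewhere all terms are Gaussian tails.

The next lemma produces a bridge that is exactly independent of the observed increment.

\begin{lem}\label{le2}
Let $x$ be regular up to $s$. Using extra randomness one can construct $\bb^\circ$ with law $\BB$, independent of $Y(1)$, such that
$$\P\Big(\sup_{u\le1}|Y(u)-uY(1)-\bb^\circ(u)|>c\,\vv\Big)\le c\,\vv^2/n .$$
\end{lem}
\begin{proof}
Take $\tau=\vv^3$. Let $W'$ equal $W$ on $[0,1-\tau]$ and then follow an independent Brownian bridge from $W(1-\tau)$ to $Y(1)$. By \eqref{YW}, $\|W'-Y\|_\8\le\vv$ outside an event of negligible probability. So it suffices to prove the lemma for $W'$ in place of $Y$.

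For nonnegative numbers, $|p_1-p_2|\le\vv p_2+(1+\vv^{-1})(\sqrt{p_1}-\sqrt{p_2})^2$. Let $\mu$ be the law of $W'$ and $\gamma$ the Wiener measure. Then \eqref{p12} and \eqref{p23} yield the inequality of measures
$$|\mu-\gamma|\le3\vv\gamma+\nu,\qquad\mbox{where $\nu\ge0$ has mass at most }c\,\vv^2/n .$$
Split a path into its endpoint and its bridge. Then $\gamma=\varphi\otimes\BB$ and $\mu=k(\d z)\mu_z$, where $k=\L_{Y(1)}$. The same inequality holds for the endpoint marginals, so $|\mu-k\otimes\BB|\le12\vv\,k\otimes\BB+\nu'$ with $\nu'$ of mass at most $c\,\vv^2/n$.

Let $\eta(z)$ be the mass of $(|\mu_z-\BB|-12\vv\BB)^+$, so that $\int\eta\,\d k\le c\,\vv^2/n$. Considering a closed set $A$ and its complement, we get
$$\mu_z(A)\le\BB(A)+12\vv\min\{\BB(A),1-\BB(A)\}+\eta(z).$$
Let $A^t$ be the closed $t$-neighbourhood of $A$ for the uniform norm, and $\Phi$ the standard normal distribution function. The Cameron-Martin norm dominates the uniform norm. So the Gaussian isoperimetric inequality \cite{Bor} gives, for $t\le1$,
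$$\BB(A^t)\ge\Phi\big(\Phi^{-1}(\BB(A))+t\big)\ge\BB(A)+c^{-1}t\min\{\BB(A),1-\BB(A)\}.$$
Hence $\mu_z(A)\le\BB(A^{c\vv})+\eta(z)$ for all closed $A$. By Strassen's theorem \cite{St}, this means that $\mu_z$ and $\BB$ have a coupling under which the distance exceeds $c\,\vv$ with probability at most $\eta(z)$. These couplings form compact sets, and one can be selected measurably in $(x,z)$. Draw $\bb^\circ$ from it, given $W'$. Then $\bb^\circ$ has conditional law $\BB$ given $Y(1)$.
\end{proof}

The next lemma shows that a change of the parameter acts as an exponential tilt, and that a small change of the past has no effect. Put
$$\ell_i(y):=n\,h^*\<w_i,yy^*\>,$$
where in the lemma $w_i$ is computed from the polygon of $x$.

\begin{lem}\label{le3}
Let $x$ be regular up to $s$. There is a probability measure $\tilde K_i(x)$, not depending on $h$, whose density with respect to $N(0,a_{\theta_0}(s,x)/n)$ is uniformly $1+O(n^{-1/4})$, and which has the following property. The probability measure $\tilde K_{i,h}(x)$ proportional to $\e^{\ell_i/\sqrt n}\tilde K_i(x)$ satisfies
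$$H^2\big(K_{i,\theta_n}(x'),\tilde K_{i,h}(x)\big)\le c\,\vv/n\qquad\mbox{whenever }\sup_{[-r,s]}|x-x'|=O(\vv/\sqrt n).$$
\end{lem}
\begin{proof}
\emph{Construction.} Take $\theta=\theta_0$ and $\tau=\vv$, and put $k:=\E p_2$. We have $\E p_3=\varphi$, and $p_2,p_3$ and their gradients are always bounded by a power of $n$. So \eqref{p23} gives $|k-\varphi|+|\nabla k-\nabla\varphi|\le n^{-1/3}\varphi$ up to a negligible constant.

The densities $k$ are uniformly sub-Gaussian. Choose $c_0$ such that $k$ and $\varphi$ have mass at most $n^{-3}$ outside the ball $\{|z|^2\le c_0\log n\}$. On this ball, $|k/\varphi-1|+|\nabla(k/\varphi)|\le n^{-1/4}$. Compose $k/\varphi$ with the projection onto the ball and normalize. This gives a probability density $\rho\varphi$ with
\begin{equation}\label{rho}
\sup|\rho-1|+{\rm Lip}(\rho)\le cn^{-1/4},\qquad H^2(k,\rho\varphi)\le cn^{-3}.
\end{equation}
Let $\tilde K_i(x)$ be its image under $z\mapsto y=\varsigma z/\sqrt n$.

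\emph{Change of the past and of the parameter.} Let $X'$ be the solution with past $x'$, parameter $\theta_n$ and the same $B$. Define $Y',\Sigma',p_2'$ from $X'$, normalizing by $\varsigma':=\si_{\theta_n}(s,x)$. Doob's inequality gives $\E\sup_{[-r,t_i]}|X-X'|^2\le c\,\vv^2/n$.

For $v$ in the cell, the $\theta$-derivative of $\si_\theta(s,x)^{-1}\si_\theta(v,X)$ is $O(\kk)$ in $L^2$, by ({\bf A2}). Therefore
$$\E\|\varsigma'^{-1}\si_{\theta_n}(v,X')-\varsigma^{-1}\si_{\theta_0}(v,X)\|^2\le c\,(\vv^2+\kk^2)/n\le c\,\vv^2/n ,$$
and the same holds for the paths stopped at $s'$. By \eqref{gauss}, $\E H^2(p_2',p_2)\le c\,\vv^2/(n\tau)=c\,\vv/n$. Combining this with \eqref{p12} for $X'$ and with \eqref{rho}, we obtain
\begin{equation}\label{Yp}
H^2(\L_{Y'(1)},\rho\varphi)\le c\,\vv/n .
\end{equation}

\emph{The tilt.} We have $\sqrt n\,\varsigma^{-1}\Delta_iX'=AY'(1)$ with $A:=\varsigma^{-1}\varsigma'=\Id+O(n^{-1/2})$. The image of $\rho\varphi$ under $A$ has density $g_1(z)=\rho(A^{-1}z)\varphi_{AA^*}(z)$. Let $g_2$ be the density of $\tilde K_{i,h}(x)$ in the variable $z$. Since $x$ is within $\kk$ of its polygon,
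$$\tfrac12z^*(\Id-(AA^*)^{-1})z=\tfrac n2\,y^*(a_{\theta_0}^{-1}-a_{\theta_n}^{-1})(s,x)\,y=n^{-1/2}\ell_i(y)+O(n^{-1/2}\kk|z|^2).$$
With \eqref{rho}, this gives $\log(g_1/g_2)={\rm const}+O(n^{-3/4}(1+|z|^2))$. Both relative entropies of $g_1$ and $g_2$ are nonnegative, so the constant is $O(n^{-3/4})$. As $(\sqrt{g_1}-\sqrt{g_2})^2\le(g_1+g_2)\log^2(g_1/g_2)$, we get $H^2(g_1,g_2)\le cn^{-3/2}$. Together with \eqref{Yp}, this proves the lemma.
\end{proof}

We pass from one cell to all cells by a standard argument.

\begin{lem}\label{le4}
For each $n$, let $V=(V_i)_{i\le n}$ be adapted to a filtration $(\mathscr H_i)$, and let $\mu_i$ be the law of $V_i$ given $\mathscr H_{i-1}$. Let $\mathbf M$ be the law generated by kernels $q_i(v_1,\dots,v_{i-1})$. If $\sum_iH^2(\mu_i,q_i(V_1,\dots,V_{i-1}))\to0$ in probability, then $\|\L_V-\mathbf M\|_{\rm TV}\to0$.
\end{lem}
\begin{proof}
Let $(1+y_i)^2$, with $y_i\ge-1$, be the density at $V_i$ of the absolutely continuous part of $q_i$ with respect to $\mu_i$. Given $\mathscr H_{i-1}$, the variable $y_i$ has mean $-\frac12H^2(\mu_i,q_i)$ and second moment at most $H^2(\mu_i,q_i)$. By Lenglart's inequality, $\sum y_i$ and $\sum y_i^2$ tend to $0$ in probability. Hence $R:=\prod(1+y_i)^2\to1$ in probability. Successive conditioning gives $\E[R\,1_A(V)]\le\mathbf M(A)$. Thus $\P(V\in A)\le\mathbf M(A)+\E(1-R)^+$ for every $A$.
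\end{proof}

We record two facts about $S_n$. Its summands are conditionally centred Gaussian quadratic forms with coefficients of order $n^{-1/2}$. So, for any drift,
\begin{equation}\label{L2}
\limsup_n\E\,\EE_n(h)^2<\8 .
\end{equation}
Moreover,
\begin{equation}\label{score}
\sqrt n\Big\{\sum_i\<w_i,\Delta_iX\Delta_iX^*\>-F_n(X)\Big\}=S_n+o_\P(1).
\end{equation}
Indeed, for $b=0$ the difference of the two sides is a sum of $n$ martingale differences with $L^2$-norms $O(\kk/\sqrt n)$.

The following lemma is the basis of all three theorems. In it, $\hat X$ is always built with $\theta_0$.

\begin{lem}\label{le5}
Under $\P_{\theta_n}$, and in particular under $\P$, one can construct $\bb^\circ=(\bb_1^\circ,\dots,\bb^\circ_n)$ on an extended space such that:
\begin{enumerate}
\item[$(1)$] $\sqrt n\,\|X-\hat X(\bb^\circ)\|_\8\to0$ in probability;
\item[$(2)$] under $\P$, the laws of $(\XX,\bb^\circ)$ and of $(\XX,\bb)$ are mutually contiguous, where $\bb$ denotes the independent bridges;
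\item[$(3)$] $\sup_{|f|\le1}|\E_{\theta_n}f(\XX,\bb^\circ)-\E[f(\XX,\bb^\circ)\EE_n(h)]|\to0$.
\end{enumerate}
\end{lem}
\begin{proof}
(1) Apply Lemma \ref{le2} in each cell, with fresh auxiliary randomness. If the past is not regular, let $\bb_i^\circ$ be an independent bridge. Given everything up to time $t_{i-1}$, the pair $(\Delta_iX,\bb_i^\circ)$ then has law $K_{i,\theta_n}(X)\otimes\BB$.

With probability tending to one, the following three things hold: $X$ is regular with $\kk/2$ in place of $\kk$; $\max_i\|\bb_i^\circ\|_\8\le\log n$; and the exceptional event of Lemma \ref{le2} occurs in no cell. In that case $\si_{\theta_n}(t_{i-1},X)-\si_{\theta_0}(t_{i-1},\bar X)=O(\kk)$, and so
\begin{equation}\label{good}
\|X-\hat X(\bb^\circ)\|_\8\le c\,\vv/\sqrt n,\qquad\hat X(\bb^\circ)\mbox{ is regular up to }1 .
\end{equation}

(2) We introduce two kinds of laws on the space of increments and bridges. Put
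$$C_i(x):=\int_{t_{i-1}}^{t_i}a_{\theta_0}(u,x^{t_{i-1}})\d u,\qquad\bar C_i:=\E_\bb C_i(\hat X),\qquad R_i:=n^{3/2}\|C_i(\hat X)-\bar C_i\| .$$
The matrix $\bar C_i$ depends only on the first $i-1$ increments. Let $\mathbf Q$ be generated by the kernels $N(0,\bar C_i)\otimes\BB$. Under $\mathbf Q$ the bridges are independent of all increments.

Let $\tilde K_i$ stand for $\tilde K_i(\hat X)$ if $\hat X$ is regular up to $t_{i-1}$, and for $N(0,\bar C_i)$ otherwise. Let $\tilde K_{i,h}$ be its tilt by $\e^{\ell_i/\sqrt n}$, and let $\mathbf M_h$ be generated by the kernels $\tilde K_{i,h}\otimes\BB$. By \eqref{good} and Lemmas \ref{le3} and \ref{le4}, under $\P_{\theta_n}$,
\begin{equation}\label{TV}
\|\L_{(\XX,\bb^\circ)}-\mathbf M_h\|_{\rm TV}\to0 .
\end{equation}

Lemma \ref{le3} with $h=0$, Lemma \ref{le1} and \eqref{gauss} give $H^2(\tilde K_i,N(0,\bar C_i))\le c(1+R_i^2)/n$. For a regular past, $n\bar C_i-a_{\theta_0}(t_{i-1},\hat X)=O(\kk)$. So the logarithm of the ratio of the two densities is always $O(n^{-1/4}(1+n|y|^2))$. It is therefore bounded outside a Gaussian tail whose contribution is negligible. Hence both relative entropies between the two kernels are at most $c(1+R_i^2)/n$.

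The matrix $n^{3/2}C_i(\hat X)$ is $c$-Lipschitz in $\bb$ for the norm $\max_j\|\bb_j\|_\8$, hence also for the Cameron-Martin norm. Gaussian concentration gives $\mathbf Q(\e^{R_i^2/c})\le2$. In particular ${\rm Ent}(\mathbf Q|\mathbf M_0)\le c$.

For the other direction, let $E_i$ be the entropy of $\mathbf M_0$ relative to $\mathbf Q$ on the first $i$ coordinates. The entropy inequality gives $\mathbf M_0(R_i^2)\le c(1+E_{i-1})$. By the chain rule,
$$E_i\le E_{i-1}+c(1+E_{i-1})/n ,$$
so $E_n\le c$. Bounded entropy implies contiguity, and thus $\mathbf M_0$ and $\mathbf Q$ are mutually contiguous. By \eqref{TV}, so are $\L_{(\XX,\bb^\circ)}$ and $\mathbf Q$. Passing to the marginals of the data and tensorizing with $\BB^n$, so are $\L_{(\XX,\bb)}$ and $\mathbf Q$. This proves (2).

(3) The density $D_n:=\d\mathbf M_h/\d\mathbf M_0$ equals $\prod_i\e^{\ell_i(\Delta_iX)/\sqrt n}/\tilde K_i(\e^{\ell_i/\sqrt n})$. The $\ell_i$ are uniformly sub-exponential under $\tilde K_i$. Hence $\mathbf M_0(D_n^2)\le c$ and
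$$\log D_n=\frac1{\sqrt n}\sum_i\{\ell_i(\Delta_iX)-\tilde K_i(\ell_i)\}-\frac1{2n}\sum_i{\rm Var}_{\tilde K_i}(\ell_i)+O(n^{-1/2}).$$
Evaluate this at $(\XX,\bb^\circ)$ under $\P$, on the event \eqref{good}. By Lemma \ref{le3}, the average of the variances is $h^*I_nh+o(1)$. By the same lemma with $h=0$ and the Cauchy-Schwarz inequality,
$$\tilde K_i(\ell_i)=\E\Big[n\int_{t_{i-1}}^{t_i}h^*\<w_i,a_{\theta_0}(u,X)\>\d u\,\Big|\,\F_{t_{i-1}}\Big]+O(\sqrt{\vv/n}).$$
Removing the conditional expectations produces martingale differences with $L^2$-norms $O(n^{-1/2})$. So \eqref{score} gives $\log D_n=\log\EE_n(h)+o_\P(1)$.

Now truncate $D_n$ and $\EE_n(h)$ at a level $m$, and use \eqref{TV} for $h$ and for $0$. By the two $L^2$ bounds, the supremum in (3) is at most $c/m+o(1)$. Let $m\to\8$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
For $b=0$ the assertion is contained in Lemma \ref{le5}(3). In general, realize the driftless solutions $X^\theta$ on one space, with probability $\P^0$ and Brownian motion $B^0$. Let $\Gamma_\theta$ be the stochastic exponential at time $1$ of $\int\<(\si_\theta^{-1}b_\theta)(t,X^\theta),\d B^0\>$.

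By ({\bf A1}) the equation with drift does not explode. So $\E^0\Gamma_\theta=1$, and under $\Gamma_\theta\P^0$ the process $X^\theta$ has the law of the solution of \eqref{eq1}. By continuity and Scheff\'e's lemma, $\Gamma_{\theta_n}\to\Gamma:=\Gamma_{\theta_0}$ in $L^1(\P^0)$. Since $\si$ is invertible, $\Gamma$ is a function of $X=X^{\theta_0}$.

Let $S_n^0$ and $\EE_n^0$ be defined with $B^0$ in place of $B$. The difference $B^0-B$ is the time integral of a continuous adapted process. Freezing this process at the left end of each cell shows that
\begin{equation}\label{S0}
S_n-S_n^0=o_\P(1).
\end{equation}
Given $m,\eta>0$, choose a continuous $g$ with $0\le g\le m$ and $\|g(X)-\Gamma\wedge m\|_{L^2(\P^0)}\le\eta$. Then, using \eqref{L2} under both measures and \eqref{S0},
\begin{align*}
\limsup_n\E^0|\Gamma_{\theta_n}-g(\bar X^{\theta_n})|&\le\eta+\E^0(\Gamma-m)^+,\\
\limsup_n\E^0|g(\bar X)\EE_n^0(h)-\Gamma\EE_n(h)|&\le c\,\eta+c\,\P(\Gamma>m)^{1/2}.
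\end{align*}
Apply the driftless result to $f(\XX)g(\bar X)$, which is a bounded function of the data. Letting $\eta\to0$ and $m\to\8$ completes the proof.
\end{proof}

Since $\P=\Gamma\P^0$ is equivalent to $\P^0$ and \eqref{S0} holds, statements about tightness or convergence in probability under $\P$ may be proved with $b=0$. We use this freely below.

\section{Proof of Theorem \ref{th2}}\label{sec3}
We need two more lemmas. The first follows the hypercontractive argument of \cite{Fr,Au}. The facts on Gaussian measures that it uses can be found in \cite{Bog}.

\begin{lem}\label{le6}
For each $\eta>0$ there is an integer $m$ with the following property. If $f(\bb_1,\dots,\bb_n)$ is real valued and $1$-Lipschitz for $\max_i\|\bb_i\|_\8$, then ${\rm Var}(f)\le1$, and there is a set $J$ with $|J|\le m$ such that
$$\|f-\E[f|\bb_i,i\in J]\|_2\le\eta .$$
\end{lem}
\begin{proof}
Let $D_if$ be the Cameron-Martin gradient of $f$ in $\bb_i$. Shifting every $\bb_i$ simultaneously by a vector of Cameron-Martin norm $t$ changes $f$ by at most $t$. Hence $\sum_i|D_if|\le1$ almost everywhere. The Poincar\'e inequality gives ${\rm Var}(f)\le1$.

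Let $J:=\{i:\E|D_if|>1/m\}$, so that $|J|\le m$. Let $P_t$ be the Ornstein-Uhlenbeck semigroup and $q:=1+\e^{-2t}<2$. The chaos expansion gives $\|f-P_tf\|_2^2\le t\sum_i\E|D_if|^2\le t$. Next use the Poincar\'e inequality in the variables outside $J$, the bound $|D_iP_tf|\le P_t|D_if|$, and hypercontractivity $\|P_tg\|_2\le\|g\|_q$. They yield
$$\|P_tf-\E[P_tf|\bb_i,i\in J]\|_2^2\le\sum_{i\notin J}\big\||D_if|\big\|_q^2\le\sum_{i\notin J}(\E|D_if|)^{2/q}\le m^{1-2/q}.$$
Choose first $t$ small and then $m$ large.
\end{proof}

The second lemma uses a coupling by change of measure as in \cite{HMS,KS}.

\begin{lem}\label{le7}
Let $b=0$, and let $\psi_n$ be uniformly bounded functions of the path with Lipschitz constants $O(\sqrt n)$. Then $\E[\psi_n(X)(\EE_n(h)-1)]\to0$.
\end{lem}
\begin{proof}
By Lemma \ref{le5}(1), (3) and \eqref{L2}, $\E[\psi_n(X)\EE_n(h)]=\E_{\theta_n}\psi_n(X)+o(1)$. It remains to compare $\E_{\theta_n}\psi_n(X)$ with $\E\psi_n(X)$.

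Under $\P$, with $\lambda:=\sqrt n$, solve
$$\d X'=\si_{\theta_n}(t,X')\d B-\lambda(X'-X)\d t,\qquad X_0'=\xi .$$
With $M:=\int(\si_{\theta_n}(t,X')-\si_{\theta_0}(t,X))\d B$ we have
$$X'(t)-X(t)=\e^{-\lambda t}M(t)+\lambda\int_0^t\e^{-\lambda(t-s)}(M(t)-M(s))\d s .$$
So $\|X'-X\|_\8$ is at most $c\lambda^{-1/4}$ times the $\frac14$-H\"older norm of $M$. Let $u$ be the $L^8$-norm of $\|X'-X\|_\8$, which is finite. Kolmogorov's criterion gives $u\le c\lambda^{-1/4}(n^{-1/2}+u)$, whence $u\le cn^{-5/8}$. Thus $\E\psi_n(X')-\E\psi_n(X)\to0$.

By Girsanov's theorem, the entropy of $\L_{X'}$ relative to the law of the solution with parameter $\theta_n$ is at most $c\lambda^2u^2\to0$. Pinsker's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
(1) Take $b=0$ and put $\gamma_n:=\sqrt{\log n/n}$. The modulus of continuity of $X$ at scale $1/n$ is $O_\P(\gamma_n)$, and $\E_\bb\|\hat X^\theta-\bar X\|_\8\le c\gamma_n$.

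By the convergence of realized covariations, $\Psi_n/n$ converges in probability, uniformly and together with two derivatives, to
$$\int_0^1\{\tr(a_\theta^{-1}a_{\theta_0})+\log\det a_\theta\}(t,X)\d t .$$
By ({\bf A3}) this limit has the unique minimizer $\theta_0$, where its Hessian is $2I$. By \eqref{score}, $\nabla\Psi_n(\theta_0)/n=O_\P(\gamma_n)$. Taylor's formula now gives $\tilde\theta_n-\theta_0=O_\P(\gamma_n)$.

Let $M_i:=\Delta_iX\Delta_iX^*-\int_{t_{i-1}}^{t_i}a_{\theta_0}(t,X)\d t$. Then
$$U_n(\tilde\theta_n)=\sum_i\<w_i(\tilde\theta_n),M_i\>+\sum_i\int_{t_{i-1}}^{t_i}\big\<w_i(\tilde\theta_n),a_{\theta_0}(t,X)-\E_\bb a_{\tilde\theta_n}(t,\hat X^{\tilde\theta_n})\big\>\d t .$$
Each of the following changes costs $O_\P(\gamma_n^2)$.
\begin{itemize}
\item Replace $w_i(\tilde\theta_n)$ by $w_i$ in the first sum. Here expand to second order, and use that the martingale $\sum\<\nabla_\theta w_i,M_i\>$ is $O_\P(n^{-1/2})$ while $\sum\|M_i\|=O_\P(1)$.
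\item Replace $w_i(\tilde\theta_n)$ by $w_i$ in the second sum, where the other factor is $O_\P(\gamma_n)$.
\item Replace $\hat X^{\tilde\theta_n}$ by $\hat X$.
\item Replace $(a_{\tilde\theta_n}-a_{\theta_0})(t,\hat X)$ by $\nabla_\theta a_{\theta_0}(t_{i-1},\bar X)(\tilde\theta_n-\theta_0)$.
\end{itemize}
Therefore $U_n(\tilde\theta_n)=U_n(\theta_0)-I_n(\theta_0)(\tilde\theta_n-\theta_0)+O_\P(\gamma_n^2)$. Also $I_n(\tilde\theta_n)=I_n(\theta_0)+O_\P(\gamma_n)$. By \eqref{score},
\begin{equation}\label{USZ}
\sqrt n\,U_n(\theta_0)=S_n+Z_n+o_\P(1),
\end{equation}
and (1) follows.

(2) Put $f_n(\bb):=\sqrt n\{F_n(\hat X(\bb))-\E_\bb F_n(\hat X)\}$. For any data, $f_n$ is centred and $c$-Lipschitz for $\max_i\|\bb_i\|_\8$. By Lemmas \ref{le6} and \ref{le5}(1),
\begin{equation}\label{Zf}
\E_\bb|f_n(\bb)|^2\le c,\qquad Z_n=f_n(\bb^\circ)+o_\P(1).
\end{equation}
So $Z_n$ is tight by Lemma \ref{le5}(2), and $S_n$ is tight by \eqref{L2}.

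Let $b=0$ and let $(S,Z,X)$ be a limit point of $(S_n,Z_n,X)$. As a function of the whole path, including its dependence through the data, $Z_n$ is $c\sqrt n$-Lipschitz. Apply Lemma \ref{le7} to bounded Lipschitz functions of $(Z_n,X)$. With \eqref{L2}, this gives $\E[\e^{h^*S}|Z,X]=\e^{h^*Ih/2}$ for all $h$. So the conditional law of $S$ given $(Z,X)$ is $N(0,I)$. A drift multiplies the limit law by the function $\Gamma$ of $X$, which leaves this conditional law unchanged.

(3) Apply Lemma \ref{le6} to each coordinate of $f_n/c$, with the data fixed. This gives a $\G_n$-measurable set $J$ of bounded size and a $c$-Lipschitz function $f_n'$ of $(\bb_i)_{i\in J}$ for which $\E_\bb|f_n-f_n'|^2$ is as small as we wish. By contiguity we can arrange that $\limsup_n\P(|f_n-f_n'|(\bb^\circ)>\eta/2)\le\eta$. Let $Z_n'$ be the value of $f_n'$ at the rescaled true bridges
$$\sqrt n\,\si_{\theta_0}(t_{i-1},\bar X)^{-1}(X-\bar X)(t_{i-1}+\cdot/n),\qquad i\in J .$$
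By Lemma \ref{le5}(1), $Z_n'=f_n'(\bb^\circ)+o_\P(1)$, and \eqref{Zf} completes the proof.
\end{proof}

\section{Proof of Theorem \ref{th3}}\label{sec4}
\begin{proof}[Proof of Theorem \ref{th3}]
We use one more statement:
\begin{enumerate}
\item[(f)] there are $\G_n$-measurable $T_n$ with $S_n-T_n\to0$ in probability.
\end{enumerate}

(d)$\Rightarrow$(a). Take $T_n=\sqrt n\,U_n(\theta_0)$, so that $T_n=S_n+o_\P(1)$ by \eqref{USZ}. Truncation and \eqref{L2} give $\E[\EE_n(h)|\G_n]=\exp(h^*T_n-\frac12h^*I_nh)+o_\P(1)$. Now use Theorems \ref{th1} and \ref{th2}(2).

(d)$\Rightarrow$(c). Let $g$ be bounded and continuous. By Theorems \ref{th1} and \ref{th2},
$$\E_{\theta_n}g(\sqrt n(\hat\theta_n-\theta_n),I_n)\to\E\big[g(I^{-1/2}N-h,I)\,\e^{h^*I^{1/2}N-h^*Ih/2}\big]=\E g(I^{-1/2}N,I).$$
The implication (c)$\Rightarrow$(b) is trivial.

(a)$\Rightarrow$(f). Theorem \ref{th1} gives $\E[\e^{\pm h^*(S_n-T_n)}|\G_n]\to1$ in probability. Hence $\E[\cosh(h^*(S_n-T_n))-1|\G_n]\to0$ in probability for every $h$, and so $S_n-T_n\to0$.

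(b)$\Rightarrow$(f). Let $(T,S,I)$ be a limit point of $(\sqrt n(\vartheta_n-\theta_0),S_n,I_n)$. Given $I$, the law of $T$ is $N(0,I^{-1})$. By (b) and Theorem \ref{th1},
$$\E[g(T,I)\,\e^{h^*S-h^*Ih/2}]=\E g(T+h,I)=\E[g(T,I)\,\e^{h^*IT-h^*Ih/2}].$$
So $\E[\cosh(h^*(S-IT))|T,I]=1$ for all $h$, which forces $S=IT$. Thus (f) holds with $T_n=\sqrt n\,I_n\cdot(\vartheta_n-\theta_0)$.

(f)$\Rightarrow$(d). By \eqref{USZ} and \eqref{Zf}, $f_n(\bb^\circ)-T_n'\to0$ in probability for some $\G_n$-measurable $T_n'$. By Lemma \ref{le5}(2), the same holds for $\bb$, and hence for an independent copy $\bb'$. So $f_n(\bb)-f_n(\bb')\to0$ in probability, and also in $L^1$ by \eqref{Zf}. Since $f_n$ is centred, $\E|f_n(\bb)|\to0$. Contiguity in the other direction gives (d).

(d)$\Leftrightarrow$(e). By \eqref{Zf} and mutual contiguity, (d) is equivalent to $\E_\bb|f_n|\to0$ in probability. Clearly $\iota_{n,i}\le2\E_\bb|f_n|$.

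Conversely, given $\eta>0$, Lemma \ref{le6} provides $J$ with $|J|\le m(\eta)$ such that $f_n':=\E_\bb[f_n|\bb_i,i\in J]$ satisfies $\E_\bb|f_n-f_n'|\le\eta$. Resampling the bridges in $J$ one at a time gives $\E_\bb|f_n'|\le\sum_{i\in J}\iota_{n,i}$. Hence
$$\E_\bb|f_n|\le\eta+m(\eta)\max_i\iota_{n,i}.\eqno\qedhere$$
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
We verify (e). The derivative of $a_{\theta_0}(t,\cdot)$ at $X_t$ is a tensor-valued measure $\mu_t$ on $[-r,0]$, and $t\mapsto\mu_t$ is continuous in total variation. The path $\hat X-\hat X^{[i]}$ vanishes outside the $i$-th cell, and $\sqrt n\,\|\hat X-\hat X^{[i]}\|_\8$ is bounded in $L^2$.

The paths $\hat X$ and $\hat X^{[i]}$ converge to $X$, uniformly in time and in $i$. The derivative is bounded, and it is continuous at the compact set $\{(t,X_t):t\le1\}$. The mean value theorem therefore gives, uniformly in $i$,
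$$\iota_{n,i}\le c\int_0^1|\mu_t|([t_{i-1}-t,t_i-t])\,\d t+o_\P(1).$$
For a fixed measure $\mu$, Fubini's theorem gives $\int|\mu|([t_{i-1}-t,t_i-t])\d t\le\|\mu\|_{\rm TV}/n$. Approximating $t\mapsto\mu_t$ uniformly by a step function, we obtain (e).
\end{proof}

\begin{rem}
Suppose that the derivative of $a_\theta(t,\cdot)$ is $\alpha$-H\"older, uniformly in $(t,\theta)$. The bridges are centred, so $\E_\bb F_n(\hat X^\theta,\theta)-F_n(\bar X,\theta)=O(\gamma_n^{1+\alpha})=o(n^{-1/2})$. One may then replace $\hat X^\theta$ by the polygon in the definition of $\hat\theta_n$ and retain efficiency.
\end{rem}

\section{Proofs of Examples \ref{ex1} and \ref{ex2}}\label{sec5}
In both examples ({\bf A2}) and ({\bf A3}) are immediate. For $b=0$ we write $X(t)=W(\Lambda(t))$, where $W$ is a Brownian motion and $\Lambda(t)=\int_0^ta_{\theta_0}(u,X)\d u$. There is $c_1\ge1$ with $c_1^{-1}\le\Lambda'\le c_1$.

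\begin{proof}[Proof of Example \ref{ex1}]
Let $M(t,x):=\max x_t$, and let $M_n(t)$ be the maximum of $X$ over $n^{-1}\mathbb Z\cap[t-r,t]$. For $t$ in the $i$-th cell put $\lambda_n(t):=w_i\,\partial_2(G^2)(\bar X(t),M(t,\bar X),\theta_0)$. These functions are positive and bounded, and they converge uniformly to a positive continuous limit. Define
$$V_n(x):=\sqrt n\int_0^1\lambda_n(t)\{M(t,x)-M_n(t)\}\d t .$$
Note that $V_n(X)\ge0$.

Expand $G^2$ to first order in $F_n(\hat X)-F_n(\bar X)$. The remainder is $O_\P(\gamma_n^2)$. The term that is linear in $\hat X(t)-\bar X(t)$ is centred, with conditional variance $O(n^{-2})$. So $f_n(\bb)-V_n(\hat X(\bb))$ is $\G_n$-measurable up to $o_\P(1)$. By Lemma \ref{le5}, \eqref{Zf} and \eqref{USZ}, there are $\G_n$-measurable $T_n$ with
\begin{equation}\label{SV}
S_n=T_n-V_n(X)+o_\P(1).
\end{equation}
In Steps 1 and 2 we take $b=0$.

\emph{Step 1: $V_n(X)$ is tight.} For an interval $J\subset[0,\8)$, let $\omega_n(J)$ be $\sqrt n$ times the largest oscillation of $W$ on the $c_1/n$-neighbourhood of a maximizer of $W|_J$. We claim that
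\begin{equation}\label{om}
\E\,\omega_n(J)\le c\qquad\mbox{for all deterministic }J .
\end{equation}
Cut $J$ into $m=\lceil n|J|\rceil$ equal pieces. Let $O_k/\sqrt n$ be the oscillation of $W$ on the $c_1/n$-neighbourhood of the $k$-th piece. Suppose that this piece contains a maximizer. Then on each of the two remaining parts of $J$, $W$ exceeds its value at the adjacent end of the neighbourhood by at most $O_k/\sqrt n$. By independence and the reflection principle, this has conditional probability at most $c(1+O_k)^2/\sqrt{k(m+1-k)}$ given $O_k$. Multiplying by $O_k$, taking expectations and summing over $k$ proves \eqref{om}.

For $t\le r$ we have $\sqrt n\{M(t,X)-M_n(t)\}\le\omega_n([0,\Lambda(t)])$. For $t>r$, put $u=\Lambda(t-r)$, $v=\Lambda(t)$ and $r'=r/c_1$. The interval $[u,v]$ is covered by $[u,u+r']$, $[v-r',v]$ and its subintervals of the form $[jr',(j+1)r']$. Hence
$$\sqrt n\{M(t,X)-M_n(t)\}\le\omega_n([u,u+r'])+\omega_n([v-r',v])+\sum_{0\le j\le c_1/r'}\omega_n([jr',(j+1)r']).$$
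Integrate in $t$, changing the variable to $u$ or $v$ in the relevant terms. By \eqref{om}, $\E V_n(X)\le c$.

\emph{Step 2: along no subsequence is $V_n(X)$ equal to a $\G_n$-measurable variable up to $o_\P(1)$.} Suppose otherwise. By Lemma \ref{le5} the same would hold for $V_n(\hat X(\bb))$. For any $\G_n$-measurable index $i$ we would then have $V_n(\hat X^{[i]})-V_n(\hat X)\to0$ in probability.

Choose $i$ to maximize $X(t_{i-1})\wedge X(t_i)$, and call the maximal value $m_n$. The event $\{X(1)<0\}$ has positive probability and belongs to $\G_n$. On this event $\limsup t_i<1$, and the maximum of $X$ is the maximum of $W$ on $[0,q]$ for some rational $q<\Lambda(1)$. By \eqref{om}, $\sqrt n(\max X-m_n)$ is tight on this event. By Lemma \ref{le5}, so is $\sqrt n(\max\hat X(\bb)-m_n)$. Hence there are $K,\eta>0$ such that, with probability at least $\eta$ for all large $n$,
$$\max\hat X\le m_n+K/\sqrt n,\qquad t_i\le1-\eta,\qquad\inf\lambda_n\ge\eta .$$
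Independently, and with a fixed positive probability, the resampled bridge exceeds $(K+1)/\inf G$. Then $M(t,\hat X^{[i]})\ge M(t,\hat X)+n^{-1/2}$ whenever the window $[t-r,t]$ contains the $i$-th cell. Windows that miss the cell are unaffected, and those that cut it correspond to a set of times of measure at most $2/n$. So $V_n(\hat X^{[i]})-V_n(\hat X)\ge\eta(\eta\wedge r)-o_\P(1)$ with probability bounded below, a contradiction.

\emph{Step 3.} Suppose that the quadratic expansion holds along a subsequence. Let $\pi_n$ be the conditional law of $S_n$ given $\G_n$. By \eqref{L2} and Jensen's inequality, $\log\int\e^{hx}\pi_n(\d x)$ is tight for each $h$. Theorem \ref{th1} then gives
$$\log\int\e^{hx}\pi_n(\d x)=hA_n+\tfrac12h^2(I_n-J_n)+o_\P(1),$$
and in particular $A_n$ and $J_n$ are tight. By \eqref{SV} and Step 1, $T_n$ is tight.

Let $(\pi,T)$ be a limit point of $(\pi_n,T_n)$. By \eqref{L2} the Laplace transforms pass to the limit, so $\pi$ is almost surely Gaussian. By \eqref{SV} and $V_n(X)\ge0$, it is carried by $(-\8,T]$. Hence $\pi$ is a point mass. Thus $S_n$, and with it $V_n(X)$, is $\G_n$-measurable up to $o_\P(1)$ along a subsequence. This contradicts Step 2. The last assertion of the example follows from Theorem \ref{th3}.
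\end{proof}

\begin{rem}\label{rem}
In Example \ref{ex1}, let $b=0$ and let $G$ be independent of its first argument. Then the law of the increments is within $o(1)$ in total variation of the law with density
$$\E_\bb\prod_{i=1}^n\varphi_{C_i(\hat X)}(\Delta_iX).$$
Indeed, $H^2(K_{i,\theta_0}(X),N(0,C_i(X)))\le c/n$ for all $i$ by Lemma \ref{le1}. It is negligible if $X(t_{i-1})+\kk\le\max_{[t_i-r,t_{i-1}]}X$. The proportion of the remaining cells tends to zero, because $X(t)<\max_{[t-r/2,t]}X$ for almost every $t$. The claim now follows from \eqref{gauss}, \eqref{good} and Lemma \ref{le4}. It holds at every $\theta_0$. So, for a fixed prior and uniformly bounded losses, the Bayes rules computed from this explicit density have asymptotically minimal Bayes risk.
\end{rem}

\begin{proof}[Proof of Example \ref{ex2}]
Let $\omega(\zeta,u)$ be the modulus of continuity of $\zeta$. For a small $u_0<1/\e$ put
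$$\phi(\zeta):=\sup_{0<u\le u_0}\Big(\sqrt{u\log(1/u)}-\omega(\zeta,u)\Big)^+ .$$
Then $\phi$ is $2$-Lipschitz, $0\le\phi\le1$ and $1\le\Lambda'\le8$.

Let $t_*:=10^{-3}$ and $l:=(t_*\wedge r)/2$. For $t\ge t_*$, the image of $[(t-r)^+,t]$ under $\Lambda$ contains one of the finitely many intervals $[jl,(j+1)l]\subset[0,8]$. By L\'evy's modulus theorem we can fix $u_0$ such that, with probability at least $1/2$, the modulus of $W$ on each of these intervals exceeds $\sqrt{u\log(1/u)}$ for all $u\le u_0$. On this event, $\phi(X_t)=0$ for all $t\ge t_*$.

The same theorem gives $\omega(X,1/n)\le5\gamma_n$ for large $n$. Taking $u=1/(100n)$, we find for every $t$ that
$$\phi(\bar X_t)\ge\gamma_n/10-\gamma_n/20=\gamma_n/20 .$$
Also $|\phi(\bar X_{t_{i-1}})-\phi(X_t)|\le20\gamma_n$ on the $i$-th cell. Hence, on the above event and for large $n$,
$$D:=\sum_i\int_{t_{i-1}}^{t_i}\frac{\phi(\bar X_{t_{i-1}})-\phi(X_t)}{1+\phi(\bar X_{t_{i-1}})}\d t\ge\Big(\frac{1-t_*}{40}-20t_*\Big)\gamma_n\ge\frac{\gamma_n}{250}.$$
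With probability tending to one, the minimizer of $\Psi_n$ satisfies
$$\tilde\theta_n^{\,2}=\sum_i\frac{(\Delta_iX)^2}{1+\phi(\bar X_{t_{i-1}})}=\theta_0^2(1-D)+O_\P(n^{-1/2}),$$
and the assertion follows.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AGP} S. Asmussen, P. Glynn, J. Pitman, Discretization error in simulation of one-dimensional reflecting Brownian motion, \emph{Ann. Appl. Probab.} 5 (1995), 875--896.
\bibitem{Au} T. Austin, On the failure of concentration for the $\ell^\8$-ball, \emph{Israel J. Math.} 211 (2016), 221--238.
\bibitem{Bog} V. I. Bogachev, \emph{Gaussian Measures}, Amer. Math. Soc., 1998.
\bibitem{Bor} C. Borell, The Brunn-Minkowski inequality in Gauss space, \emph{Invent. Math.} 30 (1975), 207--216.
\bibitem{Do} G. Dohnal, On estimating the diffusion coefficient, \emph{J. Appl. Probab.} 24 (1987), 105--114.
\bibitem{FP} N. Fournier, J. Printems, Absolute continuity for some one-dimensional processes, \emph{Bernoulli} 16 (2010), 343--360.
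\bibitem{Fr} E. Friedgut, Boolean functions with low average sensitivity depend on few coordinates, \emph{Combinatorica} 18 (1998), 27--35.
\bibitem{FO} M. Fukasawa, T. Ogihara, Malliavin calculus techniques for local asymptotic mixed normality and their application to hypoelliptic diffusions, \emph{Bernoulli} 30 (2024).
\bibitem{GJ} V. Genon-Catalot, J. Jacod, On the estimation of the diffusion coefficient for multi-dimensional diffusion processes, \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 29 (1993), 119--151.
\bibitem{GG} A. Gloter, E. Gobet, LAMN property for hidden processes: the case of integrated diffusions, \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 44 (2008), 104--128.
\bibitem{Go} E. Gobet, Local asymptotic mixed normality property for elliptic diffusion: a Malliavin calculus approach, \emph{Bernoulli} 7 (2001), 899--912.
\bibitem{GL} J. Guyon, J. Lekeufack, Volatility is (mostly) path-dependent, \emph{Quant. Finance} 23 (2023), 1221--1258.
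\bibitem{HMS} M. Hairer, J. C. Mattingly, M. Scheutzow, Asymptotic coupling and a general form of Harris' theorem with applications to stochastic delay equations, \emph{Probab. Theory Related Fields} 149 (2011), 223--259.
\bibitem{HR} D. G. Hobson, L. C. G. Rogers, Complete models with stochastic volatility, \emph{Math. Finance} 8 (1998), 27--48.
\bibitem{IP} J. Ivanovs, M. Podolskij, Optimal estimation of the supremum and occupation times of a self-similar L\'evy process, \emph{Electron. J. Stat.} 16 (2022), 892--934.
\bibitem{Je} P. Jeganathan, On the asymptotic theory of estimation when the limit of the log-likelihood ratios is mixed normal, \emph{Sankhy\=a Ser. A} 44 (1982), 173--212.
\bibitem{KS} A. Kulik, M. Scheutzow, Well-posedness, stability, and sensitivities for stochastic delay equations: a generalized coupling approach, \emph{Ann. Probab.} 48 (2020), 3041--3076.
\bibitem{LY} L. Le Cam, G. L. Yang, On the preservation of local asymptotic normality under information loss, \emph{Ann. Statist.} 16 (1988), 483--520.
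\bibitem{NS} H. Nemoto, Y. Shimizu, Statistical inference for discretely sampled stochastic functional differential equations with small noise, arXiv:2303.10807.
\bibitem{RW} P. Ren, J.-L. Wu, Least squares estimator for path-dependent McKean-Vlasov SDEs via discrete-time observations, \emph{Acta Math. Sci. Ser. B} 39 (2019), 691--716.
\bibitem{RS} G. O. Roberts, O. Stramer, On inference for partially observed nonlinear diffusion models using the Metropolis-Hastings algorithm, \emph{Biometrika} 88 (2001), 603--621.
\bibitem{St} V. Strassen, The existence of probability measures with given marginals, \emph{Ann. Math. Statist.} 36 (1965), 423--439.
\end{thebibliography}
\end{document}
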